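# A SHORT PROOF OF THE ALMOST EVERYWHERE CONSISTENCY OF THE MULTIRESOLUTION ESTIMATOR OF A MULTIVARIATE DENSITY

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We give a short, self-contained proof of the consistency theorem of García-Fernández and Palacios-González for their cubic box spline density estimator on $\mathbb R^q$. For an i.i.d. sample from any density, the estimator converges in probability to the density at almost every point and at every continuity point. The sample size $n$ tends to infinity before the level of resolution $j$, or both do so together with $n2^{-qj}\to\infty$. The proof reads the multiresolution approximation as an average of neighbouring histogram heights. It uses no differentiation theorem, maximal function or approximation by continuous functions.

**Keywords:** Multiresolution Analysis, Density Estimation, Cubic Box Spline, Histogram, Consistency.

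## 1. INTRODUCTION

Smoothing a table of frequencies is a classical way of estimating a density (see for instance Scott and Sheather, 1985). García-Fernández and Palacios-González (2022), hereafter GP, count frequencies on a dyadic grid of $\mathbb R^q$ and smooth them with a cubic box spline. Their main result, Theorem 4.2, says that this multivariate multiresolution (MMR) estimator is consistent almost everywhere. Its version for continuous densities, Theorem C.2, holds at every point. The proof passes through a chain of lemmas on integer and fractional parts, taken from Palacios-González and García-Fernández (2020). One link, Corollary B.1.2, asserts that the fractional part of $2^jx$ tends to zero, which fails for $x=1/3$.

The closest general work concerns kernel and delta sequence estimators, and includes Parzen (1962), Devroye and Wagner (1979), Susarla and Walter (1981) and Vidal-Sanz (2005). The shortest route we know from this theory to the theorem of GP bounds the bias by a local mean of $|f-f(\mathbf x)|$ and quotes Lebesgue's differentiation theorem. That quotation contains the whole difficulty, since the almost everywhere statement of GP in turn implies Lebesgue's theorem (see C.3). Written out, the route needs a covering lemma, the Hardy–Littlewood maximal inequality, approximation in $L^1$ by continuous functions, and a passage to Lebesgue points (Stein and Shakarchi, 2005, Chapter 3). Short proofs of differentiation on the real line are given by Faure (2004) and Hagood (2004).

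This paper makes two contributions: (i) it replaces both chains of results by one direct argument on the cells of the histogram, in any dimension; and (ii) it proves the theorem for every density, without the moment assumptions of GP, with the limits in $n$ and $j$ made precise. Only two facts of integration theory are needed beyond the definitions. A measurable set has open supersets exceeding it by arbitrarily small volume, and an integrable function has arbitrarily small integral over sets of sufficiently small volume.

The individual devices are classical. The partition of unity by splines is due to Schoenberg (1946), and the variance bound is the usual one for kernel estimators. Selecting disjoint cubes from large to small is the idea of Vitali and of Wiener (1939). Confining them to an open set of small mass is a standard way to differentiate singular measures (Folland, 1999, Section 3.4). The simplification consists in applying these last two devices directly to the histogram heights and the level sets of $f$.

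Section 2 recalls the scaling function. Section 3 treats the approximation, section 4 treats the estimator, and section 5 concludes. Appendices A and B complete the proof. Appendix C, which the proof does not use, explains the form of the statement.

## 2. THE MULTIVARIATE CUBIC BOX SPLINE

We write $\|\cdot\|$ for the maximum norm and $|B|$ for the Lebesgue measure of a set $B$. The cubic box spline $\theta$ is the continuous density of the sum of four independent uniform variables on $[-\frac12,\frac12]$. For $j\in\mathbb Z$ and $\mathbf k\in\mathbb Z^q$, put

$$\Theta(\mathbf x)=\prod_{i=1}^q\theta(x_i),\qquad \Lambda_{j,\mathbf k}(\mathbf x)=2^{qj}\,\Theta(2^j\mathbf x-\mathbf k).$$

Each $\Lambda_{j,\mathbf k}$ is a probability density.

### 2.1. LEMMA

*For every $\mathbf u\in\mathbb R^q$, the weights $\Theta(\mathbf u-\mathbf k)$, $\mathbf k\in\mathbb Z^q$, are non-negative, add up to one, and vanish when $\|\mathbf u-\mathbf k\|\ge2$.*

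**Proof.** Let $S$ be the sum of three of the uniform variables. Convolution with the fourth gives

$$\theta(u-k)=P\left(u-k-\tfrac12<S\le u-k+\tfrac12\right).$$

These intervals partition $\mathbb R$ as $k$ runs through $\mathbb Z$, and $|S|<\frac32$ almost surely. This proves the case $q=1$. Multiplying over the coordinates gives the general case. ∎

## 3. MMR APPROXIMATION OF A DENSITY

From now on, $f:\mathbb R^q\to[0,\infty)$ is an arbitrary probability density and $\mathbf X$ is a random vector with density $f$.

### 3.1. DEFINITION

The *cells* of level $j$ are the cubes

$$D^j_{\mathbf k}=\prod_{i=1}^q\left(\frac{k_i-0.5}{2^j},\frac{k_i+0.5}{2^j}\right],\qquad \mathbf k\in\mathbb Z^q,$$

which partition $\mathbb R^q$. The *height* of a cell $D$ is $m(D)=|D|^{-1}\int_Df$. The MMR approximation of GP is

$$f_j(\mathbf x)=\sum_{\mathbf k}P(\mathbf X\in D^j_{\mathbf k})\,\Lambda_{j,\mathbf k}(\mathbf x)=\sum_{\mathbf k}\Theta(2^j\mathbf x-\mathbf k)\,m(D^j_{\mathbf k}).\tag{1}$$

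### 3.2. DEFINITION

Let $\lambda D$ be the open cube with the same centre as $D$ and $\lambda$ times its side. A cell $D$ is *near* $\mathbf x$ if $\mathbf x\in4D$. For $D^j_{\mathbf k}$, this means $\|2^j\mathbf x-\mathbf k\|<2$. Put

$$\Delta_j(\mathbf x)=\max\{|m(D)-f(\mathbf x)|:\ D\text{ is a cell of level }j\text{ near }\mathbf x\}.$$

We call $\mathbf x$ *regular* if $\Delta_j(\mathbf x)\to0$ as $j\to\infty$.

By Lemma 2.1, expression (1) is a weighted average of the heights of the cells near $\mathbf x$. Hence

$$|f_j(\mathbf x)-f(\mathbf x)|\le\Delta_j(\mathbf x).\tag{2}$$

### 3.3. THEOREM

*Every continuity point of $f$ is regular, and so is almost every point of $\mathbb R^q$. Consequently, by (2), $f_j(\mathbf x)\to f(\mathbf x)$ at all these points.*

**Proof.** See appendix A.

## 4. ESTIMATION OF A DENSITY

Let $\mathbf X_1,\dots,\mathbf X_n$ be independent copies of $\mathbf X$, and let $n_{\mathbf k}$ be the number of them in $D^j_{\mathbf k}$. The MMR estimator is

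$$\hat f_{n,j}(\mathbf x)=\sum_{\mathbf k}\frac{n_{\mathbf k}}{n}\,\Lambda_{j,\mathbf k}(\mathbf x).\tag{3}$$

The main theorem follows. Part (a) is Theorem 4.1 of GP, and part (b) gives their Theorems 4.2 and C.2. GP do not spell out how $n$ and $j$ are related, so we prove the iterated limit in (b) and the joint limit in (c). The limit cannot be taken in $j$ with $n$ fixed (see C.1).

### 4.1. THEOREM

*Let $f$ be any density on $\mathbb R^q$.*

*(a) For every $j\in\mathbb Z$ and every $\mathbf x$, we have $\hat f_{n,j}(\mathbf x)\xrightarrow{p}f_j(\mathbf x)$ as $n\to\infty$.*

*(b) At every regular point,*

$$\lim_{j\to\infty}\ \operatorname*{plim}_{n\to\infty}\hat f_{n,j}(\mathbf x)=\lim_{j\to\infty}f_j(\mathbf x)=f(\mathbf x),$$

*where plim denotes the limit in probability.*

*(c) If the deterministic levels $j_n$ satisfy $j_n\to\infty$ and $n2^{-qj_n}\to\infty$, then at every regular point $\hat f_{n,j_n}(\mathbf x)\to f(\mathbf x)$ in mean square, and hence in probability.*

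*In particular, (b) and (c) hold for almost all $\mathbf x$, and for all $\mathbf x$ if $f$ is continuous.*

**Proof.** See B.1 in appendix B.

GP also remark that the estimated distributions converge in law to the sampled one. This holds in the stronger sense of total variation.

### 4.2. COROLLARY

*For any density $f$ and levels $j_n$ as in Theorem 4.1(c), $E\int|\hat f_{n,j_n}-f|\to0$.*

**Proof.** See B.2 in appendix B.

## 5. CONCLUSIONS

The consistency of the MMR estimator rests on three facts. The approximation is an average of nearby histogram heights. At almost every point, and at every continuity point, all those heights tend to the value of the density. The variance of the estimator is at most $2^{qj}f_j(\mathbf x)/n$. The spline enters only through Lemma 2.1, so neither Riesz bases nor the nesting of the multiresolution spaces play a part. The results concern deterministic levels of resolution, and the choice of $j$ from the data is not studied here.

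## REFERENCES

Devroye, L. P., and Wagner, T. J., 1979. The $L_1$ convergence of kernel density estimates. Annals of Statistics, 7(5): pp. 1136–1139.

Faure, C.-A., 2004. The Lebesgue differentiation theorem via the rising sun lemma. Real Analysis Exchange, 29(2): pp. 947–951.

Folland, G. B., 1999. Real Analysis: Modern Techniques and Their Applications, 2nd ed. Wiley, New York.

García-Fernández, R. M., and Palacios-González, F., 2022. Multiresolution approximation and consistent estimation of a multivariate density function. Journal of Statistical Computation and Simulation. DOI: 10.1080/00949655.2022.2044480.

Hagood, J. W., 2004. The Lebesgue differentiation theorem via nonoverlapping interval covers. Real Analysis Exchange, 29(2): pp. 953–956.

Palacios-González, F., and García-Fernández, R. M., 2020. A faster algorithm to estimate multiresolution densities. Computational Statistics, 35: pp. 1207–1230.

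Parzen, E., 1962. On estimation of a probability density function and mode. Annals of Mathematical Statistics, 33: pp. 1065–1076.

Scheffé, H., 1947. A useful convergence theorem for probability distributions. Annals of Mathematical Statistics, 18: pp. 434–438.

Schoenberg, I. J., 1946. Contributions to the problem of approximation of equidistant data by analytic functions, Part A. Quarterly of Applied Mathematics, 4: pp. 45–99.

Scott, D. W., and Sheather, S. J., 1985. Kernel density estimation with binned data. Communications in Statistics – Theory and Methods, 14(6): pp. 1353–1359.

Stein, E. M., and Shakarchi, R., 2005. Real Analysis: Measure Theory, Integration, and Hilbert Spaces. Princeton University Press.

Susarla, V., and Walter, G., 1981. Estimation of a multivariate density function using delta sequences. Annals of Statistics, 9(2): pp. 347–355.

Vidal-Sanz, J. M., 2005. Pointwise universal consistency of nonparametric density estimators. Bernoulli, 11(6): pp. 971–985.

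Wiener, N., 1939. The ergodic theorem. Duke Mathematical Journal, 5: pp. 1–18.

## APPENDIX

## A. CONVERGENCE OF THE HISTOGRAM HEIGHTS

**Proof of Theorem 3.3.** The cells of level $j$ near $\mathbf x$ lie within distance $3\cdot2^{-j}$ of $\mathbf x$. So every continuity point is regular.

For the almost everywhere statement, fix rational numbers $a$ and $\varepsilon>0$, and let $F=\{|f-a|\le\varepsilon\}$. Call a cell $D$ *bad* if $|m(D)-a|>2\varepsilon$. Since $|f-a|\le\varepsilon$ on $F$, a bad cell satisfies

$$\varepsilon|D|<\int_D|f-a|-\varepsilon|D|\le\int_{D\setminus F}|f-a|.\tag{A.1}$$

Let $A$ be the set of points of $F$ that are near bad cells of arbitrarily high level. We show that $A$ is null.

Given $\delta>0$, take an open set $U\supset F$ with $|U\setminus F|$ so small that $\int_{U\setminus F}|f-a|<\delta$. Go through the levels $0,1,2,\dots$, keeping each bad cell that lies in $U$ and meets no cell kept at an earlier level. The kept cells are disjoint, so by (A.1) their total volume is at most $\delta/\varepsilon$.

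As $U$ is open, each $\mathbf x\in A$ is near a bad cell $D\subset U$ of some side $s\le1$. By construction, $D$ meets a kept cell $D'$, possibly $D$ itself, of side $s'\ge s$. The distance from $\mathbf x$ to the centre of $D'$ is less than $2s+s/2+s'/2\le3s'$, so $\mathbf x\in6D'$. Thus $A$ is covered by cubes of total volume at most $6^q\delta/\varepsilon$. Since $\delta$ is arbitrary, $A$ is null.

Finally, let $\mathbf x$ lie outside the countably many null sets $A$ obtained in this way. Given a rational $\varepsilon>0$, choose a rational $a$ with $|f(\mathbf x)-a|\le\varepsilon$. For large $j$, no cell of level $j$ near $\mathbf x$ is bad, and so $\Delta_j(\mathbf x)\le3\varepsilon$. Hence $\mathbf x$ is regular. ∎

## B. CONSISTENCY OF THE ESTIMATOR

### B.1. PROOF OF THEOREM 4.1

Put $Y_t=\Lambda_{j,\mathbf k}(\mathbf x)$, where $D^j_{\mathbf k}$ is the cell containing $\mathbf X_t$. Then (3) is the mean of the i.i.d. variables $Y_1,\dots,Y_n$. We have $EY_t=f_j(\mathbf x)$ by (1), and $0\le Y_t\le2^{qj}$ by Lemma 2.1. Therefore

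$$\operatorname{Var}\hat f_{n,j}(\mathbf x)\le\frac{EY_1^2}{n}\le\frac{2^{qj}}{n}f_j(\mathbf x).$$

Chebyshev's inequality gives (a), and (2) then gives (b). Adding the squared bias and using (2) again,

$$E\left(\hat f_{n,j}(\mathbf x)-f(\mathbf x)\right)^2\le\frac{2^{qj}}{n}\left(f(\mathbf x)+\Delta_j(\mathbf x)\right)+\Delta_j(\mathbf x)^2,$$

which gives (c). The last assertion follows from Theorem 3.3. ∎

### B.2. PROOF OF COROLLARY 4.2

We use the argument of Scheffé (1947). Both $f$ and $\hat f_{n,j_n}$ are densities, so

$$E\int|\hat f_{n,j_n}-f|=2\int E\left(f(\mathbf x)-\hat f_{n,j_n}(\mathbf x)\right)^+d\mathbf x.$$

The integrand is at most $f(\mathbf x)$, and it tends to zero almost everywhere by Theorem 4.1(c). Dominated convergence finishes the proof. ∎

## C. REMARKS ON THE STATEMENT

### C.1. THE SAMPLE SIZE MUST GROW

Fix $n$ and $\mathbf x$. Almost surely no observation equals $\mathbf x$, and then $\hat f_{n,j}(\mathbf x)=0$ for all large $j$.

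More precisely, when $j_n\to\infty$, the condition $n2^{-qj_n}\to\infty$ is necessary for consistency at each regular point with $f(\mathbf x)>0$. At most $4^q$ cells of level $j_n$ are near $\mathbf x$, so their total probability $p_n$ is $O(2^{-qj_n})$. If $n2^{-qj_n}$ is bounded along a subsequence, then along it

$$P\left(\hat f_{n,j_n}(\mathbf x)=0\right)\ge(1-p_n)^n$$

stays bounded away from zero.

### C.2. EXCEPTIONAL POINTS CAN OCCUR

Let $q=1$, and let $f(x)=\frac13|x|^{-1/3}$ for $0<|x|\le1$ and $f(x)=0$ for $|x|>1$. This density is square integrable and has compact support. Yet $f_j(0)\ge\theta(0)\,m(D^j_0)\to\infty$, whatever value is assigned to $f(0)$. So, without continuity, "almost all" cannot be replaced by "all".

### C.3. THE THEOREM IMPLIES LEBESGUE'S DIFFERENTIATION THEOREM

Suppose only that $f_j\to f$ almost everywhere for every density. By scaling, $\varphi_j\to\varphi$ almost everywhere for every integrable $\varphi\ge0$, where $\varphi_j$ is given by the last sum in (1) with the heights of $\varphi$.

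Since $\theta$ is continuous and positive on $(-2,2)$, there is $c>0$ such that $\Theta(\mathbf u)\ge c$ for $\|\mathbf u\|\le\frac32$. If $2^{-j-1}<r\le2^{-j}$, the cube $\{\|\mathbf y-\mathbf x\|\le r\}$ has volume greater than $2^{-qj}$, and it is covered by the cells $D^j_{\mathbf k}$ with $\|2^j\mathbf x-\mathbf k\|\le\frac32$. The mean of $\varphi$ over this cube is therefore at most $\varphi_j(\mathbf x)/c$.

Let $g$ be locally integrable. Apply this bound to $\varphi=|g-a|\,\mathbf 1_{\{\|\mathbf y\|<R\}}$ for all rational $a$ and positive integers $R$. For almost every $\mathbf x$ and every rational $a$, we obtain

$$\limsup_{r\to0}\frac1{(2r)^q}\int_{\|\mathbf y-\mathbf x\|\le r}|g(\mathbf y)-g(\mathbf x)|\,d\mathbf y\le\left(1+\frac1c\right)|g(\mathbf x)-a|.$$

Letting $a\to g(\mathbf x)$ shows that the left side is zero, which is Lebesgue's theorem. For this reason appendix A proves the convergence directly instead of quoting that theorem.
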